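# A short proof of minimaxity for a lower-bounded exponential family mean

Claude

*Autonomous unpublished manuscript*

## Summary

Marchand, Rancourt & Strawderman (2020) showed that a suitable multiple of the observation is minimax, under normalized squared error loss, for a lower-bounded mean in a one-parameter exponential family. We prove their theorem by applying the Cauchy–Schwarz inequality to the derivative of the relative bias. The argument takes a few lines and involves no separation into cases, no prior distributions and no admissibility theory. It also shows that their hypothesis on Karlin's integrals can be removed.

*AMS 2010 subject classifications:* 62C20, 62F10, 62F30

*Keywords and phrases:* Exponential family; Information inequality; Minimax; Relative bias; Restricted parameters.

## 1. Introduction

Knowing a lower bound for a parameter often does nothing to reduce the minimax risk. This was shown by Katz (1961) for a normal mean and by van Eeden (1995) for a gamma scale parameter, and the Poisson case appears in van Eeden (2006). Marchand & Strawderman (2012) explained the phenomenon for invariant problems. Marchand, Rancourt & Strawderman (2020), hereafter MRS, established it for a class of exponential families that need not have any invariance structure. This note gives a simpler proof of their result.

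Let $X$ have the non-degenerate density

$$p_\eta(x)=e^{\eta x-A(\eta)},\qquad \eta\in(\underline\eta,\bar\eta), \tag{1.1}$$

relative to a $\sigma$-finite measure $\nu$. The mean $\theta=A'(\eta)$ ranges over an interval $(\underline\theta,\bar\theta)$, and the variance is $\mathbb V(\theta)=A''(\eta)>0$. Write $\lambda(\theta)=\mathbb V(\theta)/\theta^2$ for $\theta\neq0$. For a constant $\lambda\ge0$, the estimator $\delta_0(X)=X/(1+\lambda)$ has risk identically equal to $1$ under the loss

$$L(\theta,\delta)=\frac{(\delta-\theta)^2}{w(\theta)},\qquad w(\theta)=\mathbb E_\theta(\delta_0-\theta)^2=\frac{\mathbb V(\theta)+\lambda^2\theta^2}{(1+\lambda)^2}. \tag{1.2}$$

The main theorem of MRS (their Theorem 2.2) asserts that $\delta_0$ is minimax for $\theta\ge\theta_0$ under three assumptions: $\bar\theta=\infty$; $\lambda(\theta)\to\lambda$ as $\theta\to\infty$; and the admissibility condition of Karlin (1958),

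$$\int_{\eta_0}^{\bar\eta}e^{\lambda A(\eta)}\,d\eta=\int_{\underline\eta}^{\eta_0}e^{\lambda A(\eta)}\,d\eta=\infty\quad\text{for some }\eta_0. \tag{1.3}$$

Their proof is the only one known to us at this level of generality. It derives a nonlinear differential inequality from the Cramér–Rao bound, and uses the proof of Karlin's theorem to fix the sign of a solution. It then treats $\lambda=0$ and $\lambda>0$ separately, the second case through three lemmas on the growth of the solution and the behaviour of its derivative.

We avoid all of these steps. An estimator with maximum risk below $1$ would have a bounded relative bias $g$ satisfying $\theta g'(\theta)\le-\epsilon<0$ for all large $\theta$, and no such function exists.

Proving minimaxity through a differential inequality for the bias is the method of Hodges & Lehmann (1951). Dividing the bias by $\theta$ also occurs in the lemmas of MRS. Information bounds for normalized risk near an endpoint of the parameter space go back at least to Gajek (1987, 1988), and related Bayes and minimax bounds are given by Brown & Gajek (1990) and Sato & Akahira (1996). Theorem 2.1 below is a bound of this type. We have not compared it with the full texts of those four papers and claim no priority for the inequality itself. The contribution is the short route to the theorem of MRS, together with the removal of (1.3).

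Section 2.1 proves the bound, Section 2.2 deduces the minimax results, and Section 2.3 gives examples.

## 2. Main results

### 2.1. A lower bound for the risk

By Jensen's inequality, it suffices to consider non-randomized estimators $\delta=\delta(X)$. We use one standard fact about model (1.1), namely differentiation under the integral sign. On any open interval where $\mathbb E_\theta|\delta|<\infty$,

$$\frac{d}{d\theta}\,\mathbb E_\theta\,\delta=\mathbb E_\theta\left\{(\delta-\theta)\,\frac{X-\theta}{\mathbb V(\theta)}\right\}. \tag{2.1}$$

The usual justification is recalled in the Appendix.

**Theorem 2.1.** *In model (1.1) with $\bar\theta=\infty$, every estimator $\delta$ satisfies*

$$\limsup_{\theta\to\infty}\ \left(\frac1{\mathbb V(\theta)}+\frac1{\theta^2}\right)\mathbb E_\theta(\delta-\theta)^2\ \ge\ 1 .$$

**Proof.** Otherwise there are $\rho\in(0,1)$ and $\theta_1>\max\{0,\underline\theta\}$ such that

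$$\left(\frac1{\mathbb V(\theta)}+\frac1{\theta^2}\right)\mathbb E_\theta(\delta-\theta)^2\le\rho^2\qquad\text{for all }\theta>\theta_1. \tag{2.2}$$

For such $\theta$, the relative bias $g(\theta)=\mathbb E_\theta(\delta-\theta)/\theta$ satisfies $|g(\theta)|\le\rho$ by (2.2). Since $\mathbb E_\theta\,\delta=\theta+\theta g(\theta)$, the left side of (2.1) is $1+g(\theta)+\theta g'(\theta)$. Subtracting $g(\theta)$ from both sides gives

$$1+\theta g'(\theta)=\mathbb E_\theta\left\{(\delta-\theta)\left(\frac{X-\theta}{\mathbb V(\theta)}-\frac1\theta\right)\right\}. \tag{2.3}$$

The second factor in the braces has second moment $1/\mathbb V(\theta)+1/\theta^2$. By the Cauchy–Schwarz inequality and (2.2), the right side of (2.3) is therefore at most $\rho$. Hence $g'(\theta)\le-(1-\rho)/\theta$ for all $\theta>\theta_1$. This forces $g(\theta)\to-\infty$ as $\theta\to\infty$, contradicting $|g|\le\rho$. □

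### 2.2. Minimaxity results

The theorem of MRS now follows, without assumption (1.3).

**Theorem 2.2.** *In model (1.1), suppose that $\bar\theta=\infty$ and that $\lambda(\theta)\to\lambda\in[0,\infty)$ as $\theta\to\infty$. Then, for every $\theta_0$, the estimator $\delta_0(X)=X/(1+\lambda)$ is minimax for $\theta\ge\theta_0$ under loss (1.2).*

**Proof.** We have $\lambda^2/\lambda(\theta)\to\lambda$, the ratio being identically zero if $\lambda=0$. Thus

$$w(\theta)\left(\frac1{\mathbb V(\theta)}+\frac1{\theta^2}\right)=\frac{\{1+\lambda(\theta)\}\,\{1+\lambda^2/\lambda(\theta)\}}{(1+\lambda)^2}\ \longrightarrow\ 1 .$$

By Theorem 2.1, every estimator $\delta$ then satisfies

$$\limsup_{\theta\to\infty}\ \frac{\mathbb E_\theta(\delta-\theta)^2}{w(\theta)}\ \ge\ 1, \tag{2.4}$$

whereas $\delta_0$ has constant risk $1$. □

This completes the proof of the main result. The rest of the section consists of comments and consequences.

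**Remark 2.1.** The reciprocal of $1/\mathbb V(\theta)+1/\theta^2$ equals $\min_a\mathbb E_\theta(aX-\theta)^2$, and the minimum is attained at $a=1/(1+\lambda(\theta))$. Theorem 2.1 thus says that no estimator improves by a fixed factor, for all large $\theta$, on the best multiple of $X$ chosen with knowledge of $\theta$. This explains the choice $\lambda=\lim_{\theta\to\infty}\lambda(\theta)$.

**Remark 2.2.** The second factor in (2.3) is the derivative in $\theta$ of $\log\{p_\eta(X)/\theta\}$. It is the score that appears in the van Trees inequality for the improper prior $1/\theta$ (see Gill & Levit, 1995, and Young, 2026, for that inequality and its weighted forms). A proof along those lines would cut off this prior, integrate by parts, and control the cut-off error in a limit. Here the bound $|g|\le\rho$ replaces those steps.

The extensions in MRS to affine estimators and to other weights also follow from (2.4). For $\gamma\in\mathbb R$, set

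$$\delta_\gamma(X)=\frac{X+\gamma\lambda}{1+\lambda},\qquad w_\gamma(\theta)=\mathbb E_\theta(\delta_\gamma-\theta)^2=\frac{\mathbb V(\theta)+\lambda^2(\theta-\gamma)^2}{(1+\lambda)^2}.$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, let $u$ be a positive function such that*

$$\sup_{\theta\ge\theta_0}\frac{w_\gamma(\theta)}{u(\theta)}=\lim_{\theta\to\infty}\frac{w_\gamma(\theta)}{u(\theta)}=c .$$

*Then $\delta_\gamma$ is minimax for $\theta\ge\theta_0$ under loss $(\delta-\theta)^2/u(\theta)$, and the minimax risk is $c$.*

**Proof.** For $\theta>0$, the ratio $w_\gamma(\theta)/w(\theta)$ lies between $1$ and $(1-\gamma/\theta)^2$, so it tends to $1$. Hence $w(\theta)/u(\theta)\to c$. By (2.4), every estimator has maximum risk at least $c$, which is the maximum risk of $\delta_\gamma$. □

Taking $\gamma=0$ with $w/u$ non-decreasing gives Corollary 2.1 of MRS, and taking $u=w_\gamma$ gives their Corollary 2.2. Their Theorem 2.3, on upper bounds $\theta\le\theta_0$, is Theorem 2.2 applied to $-X$. None of these results requires Karlin's condition.

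### 2.3. Examples

**Example 2.1.** *(Standard families)* Theorem 2.2 applies with $\lambda=0$ to the normal family with known variance and to the Poisson family, and with $\lambda=1/\alpha$ to the gamma family with known shape $\alpha$. For the negative binomial family, $\mathbb V(\theta)=\theta+\theta^2/r$ and $\lambda=1/r$, so $rX/(r+1)$ is minimax for $\theta\ge\theta_0$ under loss (1.2). In this case

$$\frac{w(\theta)}{\mathbb V(\theta)}=\left(\frac r{r+1}\right)^2\left\{1+\frac{\theta}{r(\theta+r)}\right\}$$

increases to $r/(r+1)$. By Corollary 2.1, the same estimator is minimax under loss $(\delta-\theta)^2/\mathbb V(\theta)$. These conclusions are those of Example 2.6 in MRS.

**Example 2.2.** *(Failure of Karlin's condition)* Take $\nu(dx)=(\log x)^{-2}\,dx$ on $(e,\infty)$ and $\eta=-s<0$. For $k=0,1,2$,

$$J_k(s)=\int_e^\infty\frac{x^ke^{-sx}}{(\log x)^2}\,dx\ \sim\ \frac{k!}{s^{k+1}(\log s)^2}\qquad\text{as }s\downarrow0 .$$

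Indeed, the range $x\le s^{-1/2}$ contributes at most $s^{-(k+1)/2}$. On the remaining range, substitute $y=sx$ and use dominated convergence, noting that $(\log s/\log x)^2$ is at most $4$ and tends to $1$ for fixed $y$.

It follows that $\theta=J_1/J_0\to\infty$ and $\lambda(\theta)=J_0J_2/J_1^2-1\to1$. By Theorem 2.2, $X/2$ is minimax for $\theta\ge\theta_0$ under loss (1.2). However, $e^{A(\eta)}=J_0(-\eta)$ is integrable near $\bar\eta=0$, so (1.3) fails. Theorem 2.2 is therefore strictly more general than the original statement.

## 3. Concluding remarks

The minimaxity of $X/(1+\lambda)$ under a lower bound comes down to identity (2.3) and the divergence of $\int^\infty d\theta/\theta$. It depends only on the behaviour of the variance function for large $\theta$, and admissibility in the unrestricted problem plays no role. As in MRS, every estimator that dominates $X/(1+\lambda)$ on the restricted space is also minimax. The argument does not produce such estimators, and it does not address the question, raised by MRS, of finding a Bayesian minimax estimator for a lower-bounded Poisson mean.

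## Appendix

PROOF OF (2.1). This is classical (e.g., Lehmann & Casella, 1998, Section 1.5). Fix $\eta$ and choose $h>0$ so that $\delta$ is integrable under the parameters $\eta\pm2h$. For $|t-\eta|\le h$,

$$|x|\,e^{tx}\le h^{-1}\{e^{(\eta-2h)x}+e^{(\eta+2h)x}\}.$$

By dominated convergence, $\int\delta(x)e^{tx}\,\nu(dx)$ may be differentiated under the integral sign at $t=\eta$. This gives $\frac{d}{d\eta}\mathbb E_\theta\,\delta=\mathbb E_\theta\{\delta\,(X-\theta)\}$. Since $\mathbb E_\theta(X-\theta)=0$ and $d\theta/d\eta=\mathbb V(\theta)>0$, identity (2.1) follows. □
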